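# Temporal Label Propagation via Completing the Square

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the guarantees of Temporal Label Propagation, the streaming semi-supervised algorithm of Wagner, Guha, Kasiviswanathan and Mishra. Every eviction lowers the energy of the stored graph by one perfect square, and the evicted nodes can make all these squares vanish at once. This proves correctness on the stream without matrices or harmonic equations, and it also yields their offline compression theorem. The same argument controls rounding errors, which gives a version of their space bound that counts every bit of precision.

## 1. Introduction

Sensors and cameras produce data much faster than people can label it. Label propagation (Zhu et al., 2003) fills in the missing labels by minimizing an energy on a similarity graph, and the minimizer is called the *harmonic solution*. Wagner et al. (2018) showed how to compute its value at the newest point of a stream while storing only the labeled points and a small graph. Their algorithm is Temporal Label Propagation (TLP).

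Their analysis goes through an offline object, the Schur complement of the Laplacian. Their Theorem 4.1 says that it preserves the harmonic solution, their Proposition 4.2 bounds its size, and their Claim 5.2 identifies it with the graph kept by TLP. Together these give their final guarantee, Theorem 5.3.

**Problem Statement.** *Derive the correctness, time and space guarantees of TLP directly from its update rule and the definition of the harmonic solution.*

**Our Solution.** We prove both Theorem 4.1 and Theorem 5.3 from one elementary lemma, keeping the original theorem numbers. The whole proof of Theorem 5.3 is in Appendices A.1 and B. It uses neither Theorem 4.1 nor any outside result. Section 6 is a supplement on finite precision, which the main proofs do not need.

**Our Techniques.** TLP evicts a node by replacing its star of edges with a mesh on its neighbors. For every assignment of values to the nodes,

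$$\text{energy of the star}=\text{energy of the mesh}+\text{a square},$$

and the square is zero when the evicted node takes the average value of its neighbors. Summing over the stream, the energy of the full history is the energy of the stored graph plus one square per evicted node. Whatever values the stored nodes take, the evicted nodes can cancel their squares. So the two energies are minimized by the same values on the stored nodes.

### 1.1. Related Work

The shortest earlier route that we know combines the outline of Wagner et al. (2018) with standard facts on Kron reduction (Dörfler & Bullo, 2013). It has four ingredients:

1. The Schur complement exists and is the Laplacian of a connected graph.
2. Block elimination carries the harmonic equations to that graph (Dörfler & Bullo, 2013, eq. (1.2)).
3. Schur complements can be taken one node at a time.
4. Eliminating a node commutes with the edge insertions that follow it.

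Our proof of Theorem 5.3 replaces all four by one scalar identity, summed in the order in which the algorithm runs. For Theorem 4.1 alone, a reader who grants the first ingredient already has a two-line proof in the second. There our gain is only that the first ingredient needs no separate argument. Our account of the original proof follows the main text of Wagner et al. (2018); we have not consulted their supplement.

The tools we use are classical. The scalar identity is Lagrange's identity for a weighted variance. Its matrix form, that a star minus its mesh has rank one, appears in (Kyng & Sachdeva, 2016, Section 2), together with the resulting sum for a fixed graph. Spielman (2018) gives an exposition of Schur complements and energy minimization. Eliminating variables while a system is still being assembled is the frontal method of Irons (1970), and minimizing a sum one variable at a time is nonserial dynamic programming (Bertelè & Brioschi, 1972). Our contribution is to show that this bookkeeping suffices for the analysis of TLP.

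The stability of subtraction-free elimination is also well studied (Grassmann et al., 1985; O'Cinneide, 1993; Chen et al., 2024). Bounding the error at a node by the excess energy, as we do in Section 6, is a standard idea; see (Guha, 2026, Proposition 2.6) for a recent use.

## 2. Preliminaries

**Notation.** A graph $\mathcal G=(V,E,w)$ is finite and undirected, with no loops. Edges have positive weight, and other pairs have weight zero. The degree of $x$ is $\deg(x)=\sum_y w_{x,y}$. The *energy* of $\mathbf f\in\mathbb R^V$ is

$$\mathcal E_{\mathcal G}(\mathbf f)=\sum_{\{x,y\}}w_{x,y}\big(\mathbf f(x)-\mathbf f(y)\big)^2, \tag{1}$$

where the sum is over unordered pairs. Values of $\mathbf f$ outside the graph, if any, are ignored. The Laplacian $G$ is the symmetric matrix with $\mathbf f^\top G\mathbf f=\mathcal E_{\mathcal G}(\mathbf f)$.

**Harmonic Solution.** Labels are given on a nonempty set $V_l\subseteq V$. A *labeling* is a vector in $\mathbb R^V$ that agrees with them, and a *harmonic solution* is a labeling of minimum energy. A connected graph has exactly one, denoted $\mathbf f^{\mathcal G}$. This standard fact also follows from our lemma (Appendix A.1).

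**Merging Labeled Nodes.** Suppose the labels are binary. Edges between labeled nodes contribute the same amount to the energy of every labeling, so we may delete them. We may then merge the nodes labeled $b$ into a single node $v_b^*$ and add up parallel edges, which only groups terms of (1). An empty class gives an isolated $v_b^*$. The resulting *merged graph* has the same harmonic solutions on the unlabeled nodes.

### 2.1. Electric Networks

**Definition 2.1** (Short-circuit operator). *Let $\mathcal G$ be connected, and partition its nodes into a nonempty set $V_t$ of terminals and a set $V_s$. Then $\mathcal G\langle V_t\rangle$ is the graph on $V_t$ whose Laplacian is $G/G_{ss}=G_{tt}-G_{ts}G_{ss}^{-1}G_{st}$.*

This definition is needed only for Theorem 4.1, whose proof also shows that the inverse and the graph exist.

**Definition 2.2** (Star-mesh transform; Rosen, 1924). *To eliminate a node $o$ of positive degree, add $w_{o,y}w_{o,z}/\deg(o)$ to $w_{y,z}$ for each unordered pair of distinct neighbors $y,z$ of $o$. Then delete $o$ and its edges.*

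## 3. The Streaming Algorithm

We recall the algorithm of Wagner et al. (2018). Its parameters are an integer $\tau\ge1$ and a symmetric similarity $\mathrm{Sim}:\mathbb X\times\mathbb X\to\mathbb R_{>0}$ on the input domain $\mathbb X$.

> **Algorithm TLP**
>
> **State.** Lists $L_0,L_1$ of labeled points, a window $W$ of unlabeled points, and a graph $\mathcal H$ on $W\cup\{v_0^*,v_1^*\}$. Initially there are no points and no edges.
>
> **When $x_n$ arrives with label $b$:**
> Append $x_n$ to $L_b$. For each $x\in W$, add $\mathrm{Sim}(x_n,x)$ to $w_{v_b^*,x}$.
>
> **When $x_n$ arrives unlabeled:**
> 1. Join $x_n$ to each $x\in W$ with weight $\mathrm{Sim}(x_n,x)$, and to each $v_b^*$ with weight $\sum_{x\in L_b}\mathrm{Sim}(x_n,x)$. Append $x_n$ to $W$.
> 2. If $|W|>\tau$, eliminate the oldest node of $W$.
> 3. Return the value at $x_n$ of the harmonic solution on $\mathcal H$.

The original pseudocode prints a non-strict inequality in the eviction test. We follow its accompanying text, in which $\tau$ unlabeled points are retained. Outputs are considered once at least one label has arrived, since the harmonic solution is undefined before that.

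## 4. Compression by Completing the Square

The offline theorem says that short-circuiting preserves the labels of any chosen set of *consumer* nodes.

**Theorem 4.1** (Wagner et al., 2018). *Let $\mathcal G$ be connected, with arbitrary labels given on $V_l$. Let $V_c\subseteq V\setminus V_l$ and $\mathcal H=\mathcal G\langle V_c\cup V_l\rangle$. Then $\mathbf f^{\mathcal G}$ and $\mathbf f^{\mathcal H}$ agree on $V_c$.*

On a stream, nodes are eliminated before the graph is complete. The following notion covers both situations.

**Definition 4.2.** *A run on $\mathcal G$ starts from the node set $V$ with no edges. Each step either inserts weight on a pair of nodes that are still present, or eliminates an unlabeled node of positive degree. The total weight inserted on each pair must equal its weight in $\mathcal G$.*

For an eliminated node $o$, define

$$d_o=\deg(o),\qquad \mu_o(\mathbf f)=\frac1{d_o}\sum_y w_{o,y}\,\mathbf f(y),$$

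using the weights at the moment of its elimination.

**Lemma 4.3.** *Suppose a run on $\mathcal G$ eliminates the set $S$ and ends with the graph $\mathcal H$. Then for every $\mathbf f\in\mathbb R^V$,*

$$\mathcal E_{\mathcal G}(\mathbf f)=\mathcal E_{\mathcal H}(\mathbf f)+\sum_{o\in S}d_o\big(\mathbf f(o)-\mu_o(\mathbf f)\big)^2. \tag{2}$$

*Each vector on $V\setminus S$ has a unique extension to $V$ for which all the squares vanish. The harmonic solutions on $\mathcal G$ are exactly these extensions of the harmonic solutions on $\mathcal H$.*

Lemma 4.3 and Theorem 4.1 are proved in Appendices A.1 and A.2.

**Remark 4.4.** Wagner et al. (2018, Remark 4.3) point out that equal minimum energies do not imply equal labels. Equation (2) compares the two energies at every vector, which is why it identifies the minimizers as well.

## 5. TLP Analysis

### 5.1. The Temporal Vicinity Graph

**Definition 5.1** (Wagner et al., 2018). *The graph $\mathcal G^{(n)}_\tau$ has one node for each of $x_1,\dots,x_n$. Each point is joined to all earlier labeled points and to the last $\tau$ earlier unlabeled points, or to all of them if there are fewer. Edges are weighted by $\mathrm{Sim}$.*

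This graph is connected, since each point is joined to its predecessor. Its edges are the ones that TLP inserts, apart from those between labeled points.

**Observation 5.2.** *The updates made by TLP through timestep $n$ form a run on the merged graph of $\mathcal G^{(n)}_\tau$.*

### 5.2. Theoretical Guarantees of TLP

Let $n_l$ count the labeled points among $x_1,\dots,x_n$, let $\chi=|\mathbb X|$, and let $\omega=\max\mathrm{Sim}/\min\mathrm{Sim}$. Arithmetic operations and similarity evaluations take unit time. Logarithms in the bounds are taken to be at least 1.

For space we follow footnote 2 of Wagner et al. (2018), which charges $\log\chi$ bits for a point and $\log\omega$ bits for a similarity. Thus numbers are charged by magnitude: a weight costs $\log\rho$ bits if its nonzero values lie in a range of ratio $\rho$. Section 6 shows that exact output requires some such convention.

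**Theorem 5.3** (Wagner et al., 2018). *At every timestep $n$:*

1. *If $x_n$ is unlabeled, TLP returns the value at $x_n$ of the harmonic solution on $\mathcal G^{(n)}_\tau$.*
2. *TLP spends $O(\tau^3+n_l)$ time.*
3. *TLP stores $O(\tau^2\log(n\omega)+(n_l+\tau)\log\chi)$ bits.*

Item 1 is Lemma 4.3 applied to Observation 5.2. Item 3 rests on the fact that a mesh weighs less than the star it replaces. Appendix B gives the proofs.

## 6. Finite Precision

Charging by magnitude ignores the digits needed to write a weight exactly. If those digits are counted, no deterministic algorithm satisfies items 1 and 3 together.

**Proposition 6.1.** *There is a similarity with $\chi=4$ and $\omega=2$ for which the following holds, already with $\tau=1$ and $n_l=2$. For $n\ge4$, any deterministic one-pass algorithm that returns the exact harmonic value at $x_n$ has at least $2^{n-3}$ possible memory states after timestep $n-1$.*

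An arbitrarily small error restores the bound. Scale the similarities into $[1,\omega]$ and fix $0<\varepsilon\le\frac12$. Define *rounded TLP* as follows. Step 3 is carried out by eliminating all unlabeled nodes in a scratch copy of $\mathcal H$, with $x_n$ last, and returning $\mu_{x_n}$. At timestep $t$, every similarity and every mesh increment, including those in the copy, is rounded down to a multiple of $\delta_t$. Here $\delta_t$ is the largest power of two not exceeding $\varepsilon^2/(t+1)^5$.

**Theorem 6.2.** *For every unlabeled $x_n$, the output of rounded TLP is within $\varepsilon$ of the harmonic value at $x_n$ on $\mathcal G^{(n)}_\tau$. Timestep $n$ takes $O(\tau^3+n_l)$ operations. With every bit counted, the storage is $O(\tau^2\log(n\omega/\varepsilon)+(n_l+\tau)\log\chi)$.*

The stream length need not be known in advance. Both statements are proved in Appendix C.

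## 7. Conclusion and Future Work

TLP completes the square in the energy of the stream, one variable per eviction. This explains its correctness and also its tolerance to rounding. Updating the graph takes only $O(\tau^2+n_l)$ operations, and the cubic term comes from reading off the label. It would be interesting to know whether the exact label can be read off as quickly as the graph is updated.

## A. Proofs from Section 4

### A.1. Proof of Lemma 4.3

Fix $\mathbf f$ and consider the elimination of $o$. Write $w_y=w_{o,y}$ and $a_y=\mathbf f(o)-\mathbf f(y)$. The mesh has energy

$$\frac1{2d_o}\sum_{y,z}w_yw_z(a_y-a_z)^2=\sum_y w_ya_y^2-\frac1{d_o}\Big(\sum_y w_ya_y\Big)^2,$$

where the left sum is over ordered pairs and the equality comes from expanding $(a_y-a_z)^2$. On the right, the first term is the energy of the star, and the term subtracted is $d_o(\mathbf f(o)-\mu_o(\mathbf f))^2$.

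Now follow the energy of the current graph through the run. It starts at $0$ and ends at $\mathcal E_{\mathcal H}(\mathbf f)$. The insertions add $\mathcal E_{\mathcal G}(\mathbf f)$ in total, and each elimination subtracts its square. This is (2).

The average $\mu_o$ involves only nodes that outlive $o$. Hence the equations $\mathbf f(o)=\mu_o(\mathbf f)$, read in reverse order of elimination, extend any vector on $V\setminus S$ in exactly one way. Since $S$ contains no labeled node, (2) shows that a labeling minimizes $\mathcal E_{\mathcal G}$ if and only if its restriction minimizes $\mathcal E_{\mathcal H}$ and all its squares vanish. ∎

**Existence and uniqueness.** Elimination keeps a connected graph connected, because a path through $o$ can use a mesh edge instead. So after inserting all the edges of a connected graph, we can eliminate any set of unlabeled nodes without meeting a zero degree. Eliminating all of them leaves a graph with only one labeling. By the lemma, the original graph has exactly one harmonic solution.

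### A.2. Proof of Theorem 4.1

Let $V_t=V_c\cup V_l$. Insert all the edges of $\mathcal G$ and eliminate $V_s=V\setminus V_t$, obtaining a graph $\mathcal K$. By Lemma 4.3, $\mathbf f^{\mathcal K}$ is the restriction of $\mathbf f^{\mathcal G}$. It remains to match $\mathcal K$ with Definition 2.1.

Let $\mathbf g\in\mathbb R^{V_t}$ and let $\mathbf f$ be its extension from the lemma. By (2), $\mathbf f$ is the unique extension of least energy, and that energy is $\mathbf g^\top K\mathbf g$. The case $\mathbf g=\mathbf 0$ shows that $G_{ss}$ is positive definite. For general $\mathbf g$, the gradient on $V_s$ vanishes, so $G_{st}\mathbf g+G_{ss}\mathbf f_s=\mathbf 0$. Therefore

$$\mathbf g^\top K\mathbf g=\mathbf f^\top G\mathbf f=\mathbf g^\top(G_{tt}\mathbf g+G_{ts}\mathbf f_s)=\mathbf g^\top(G/G_{ss})\,\mathbf g .$$

Both matrices are symmetric, so $K=G/G_{ss}$ and $\mathcal K=\mathcal G\langle V_t\rangle$. ∎

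## B. Proofs from Section 5

### B.1. Proof of Observation 5.2

Regard points that have not yet arrived as isolated nodes. When $x_t$ arrives, $W$ holds the last $\tau$ unlabeled points (all of them if there are fewer), and $L_0,L_1$ hold all earlier labeled points. So TLP inserts exactly the edges of Definition 5.1 from $x_t$ to earlier points, with labeled nodes merged and edges between them omitted. An evicted node is unlabeled, and it has positive degree because it was just joined to $x_t$. ∎

### B.2. Proof of Theorem 5.3

**Correctness.** By Observation 5.2 and Lemma 4.3, $\mathcal H$ has a unique harmonic solution, which agrees on $W$ with that of $\mathcal G^{(n)}_\tau$. Since $\tau\ge1$, we have $x_n\in W$.

**Time.** The insertions take $O(\tau+n_l)$ time, and an elimination takes $O(\tau^2)$. To perform Step 3, continue the run on a copy of $\mathcal H$ by eliminating all of $W$, with $x_n$ last. The degrees are positive, since $x_n$ is adjacent to the rest of $W$ and to a labeled node. The last square vanishes at the harmonic solution, so the required value is

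$$\mu_{x_n}=\frac{w_{x_n,v_1^*}}{w_{x_n,v_0^*}+w_{x_n,v_1^*}}. \tag{3}$$

This takes at most $\tau$ eliminations, hence $O(\tau^3)$ time.

**Space.** TLP holds $O(n_l+\tau)$ points and $O(\tau^2)$ weights. Scale the similarities into $[1,\omega]$, which scales all weights by the same factor. An elimination removes total weight $d_o$ and adds at most $d_o/2$. So every weight and every degree is at most the total weight inserted, which is at most $n^2\omega$.

Every edge with an endpoint in $W$ has received an inserted similarity, and weights between surviving nodes never decrease. Such an edge therefore weighs at least $1$. The only other possible edge is $\{v_0^*,v_1^*\}$, and each mesh increment on it is at least $1/(n^2\omega)$. All nonzero weights thus lie in $[1/(n^2\omega),\,n^2\omega]$ and cost $O(\log(n\omega))$ bits each. ∎

## C. Proofs from Section 6

### C.1. Proof of Proposition 6.1

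Let $\mathbb X=\{p_0,p_1,q_0,q_1\}$. Give the pairs $\{p_0,q_0\}$ and $\{p_1,q_1\}$ similarity $2$, and let all other similarities be $1$. The stream begins with $p_0$ labeled $0$ and $p_1$ labeled $1$. It continues with $m=n-2$ unlabeled points $q_{b_1},\dots,q_{b_m}$, where $b_i\in\{0,1\}$. These form a path with unit weights. The $i$th has weight $1+b_i$ to $p_1$ and weight $2-b_i$ to $p_0$.

Eliminate the path in order. When the $i$th node is eliminated, let $s_i$ be its total weight to the labeled nodes and let $r_i$ be its weight to $p_1$. Then $s_1=3$, $r_1=1+b_1$, and for $i<m$,

$$s_{i+1}=3+\frac{s_i}{s_i+1},\qquad r_{i+1}=1+b_{i+1}+\frac{r_i}{s_i+1}.$$

The $s_i$ are at least $3$ and do not depend on the bits. Hence $r_m=\sum_i c_i(1+b_i)$ for fixed positive coefficients with $c_i\le c_{i+1}/4$. Each coefficient exceeds the sum of those before it, so the output $r_m/s_m$ given by (3) determines all the bits. With $b_m$ fixed, the $2^{m-1}$ prefixes lead to different outputs, and must therefore leave different memory states. ∎

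### C.2. Proof of Theorem 6.2

Consider the updates through timestep $n$, followed by the eliminations in the scratch copy at timestep $n$. Rounded similarities are still at least $1$. So the degrees are positive as in Appendix B, and $d_{x_n}\ge1$.

A rounded step is an exact step followed by discarding some weight. Collect all discarded weight in a graph $\mathcal R$. Timestep $t$ has at most $t$ similarities and at most $t$ eliminations, each with at most $\binom{t+1}{2}$ increments. It therefore rounds at most $(t+1)^3$ numbers, and the total weight of $\mathcal R$ is at most $\sum_{t\ge1}\varepsilon^2/(t+1)^2<\varepsilon^2$.

Let $\mathcal G$ be the merged graph of $\mathcal G^{(n)}_\tau$, and let $c$ be the final weight between $v_0^*$ and $v_1^*$. Following the energy as in Appendix A.1 gives, for every labeling $\mathbf f$,

$$\mathcal E_{\mathcal G}(\mathbf f)=c+\sum_{o\text{ unlabeled}}d_o\big(\mathbf f(o)-\mu_o(\mathbf f)\big)^2+\mathcal E_{\mathcal R}(\mathbf f).$$

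Let $\mathbf g$ be the labeling for which all the squares vanish. Its values come from $0$ and $1$ by repeated averaging, so they lie in $[0,1]$, and $\mathcal E_{\mathcal R}(\mathbf g)\le\varepsilon^2$. The output $p$ equals $\mu_{x_n}(\mathbf f)$ for every labeling $\mathbf f$, since only labeled nodes outlive $x_n$. For the harmonic solution $\mathbf f^{\mathcal G}$ we conclude that

$$c+\big(\mathbf f^{\mathcal G}(x_n)-p\big)^2\le\mathcal E_{\mathcal G}(\mathbf f^{\mathcal G})\le\mathcal E_{\mathcal G}(\mathbf g)\le c+\varepsilon^2,$$

which is the error bound.

The operation count is that of Appendix B.2. Every stored weight is a multiple of $\delta_n$ and is at most $n^2\omega$, so it can be written exactly in $O(\log(n\omega/\varepsilon))$ bits. The same bound covers the timestep counter, the intermediate products, and the output (3) written as a fraction. ∎
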